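# On the Size of the Selected Set in Multiple Testing and Selective Inference

Claude

*Autonomous unpublished manuscript*

## Abstract

A conditional selective procedure selects a set $S$ from a universe of $n$ hypotheses, rejects a subset $R$, and controls its error rate given $S$. Goeman and Solari showed that no power is lost by selecting the whole universe, and that $S=R$ is impossible except in trivial problems. We ask how small $S$ can be if $R$ must remain the rejected set of a classical method, allowing randomized selection. For independent $p$-values that are uniform under the null, we find the smallest worst-case expected size of $S\setminus R$ exactly for every fixed-threshold method. With conditional familywise error control at the nominal level of the method itself, this size is bounded in $n$ for Bonferroni and asymptotic to $\sqrt{\pi n/2}$ for Šidák. For Benjamini–Hochberg at level $\alpha\le 1/2$, with conditional false discovery rate $(1+\varepsilon)\alpha$, it has order $1/(\alpha\varepsilon^2)$ if $\varepsilon$ is small and at least $(\alpha n)^{-1/3}$. In contrast, Bonferroni and Benjamini–Hochberg need $(1-o(1))n$ superfluous hypotheses in the worst case if $S$ must consist of the smallest $p$-values, or if conditional control must hold under unknown positive dependence.

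## 1 Introduction

Inference on hypotheses that were chosen by looking at the data can be guaranteed in two ways. Classical multiple testing bounds an error rate on average over all outcomes of the experiment. Conditional selective inference bounds it separately for every value of the selected set (Fithian et al., 2014; Lee et al., 2016). The second guarantee implies the first, and it is often argued to be the scientifically relevant one; see Neufeld et al. (2026) for a review.

Goeman and Solari (2024) proposed to treat the selected set $S$ as part of the design of a method, and to judge the method by its rejected set $R$. They settled the two extreme designs. Taking $S$ to be the universe $U$ never costs power (their Observation 1), and taking $S=R$ is possible only in trivial problems (their Observation 4; we use the numbering of the arXiv version). From case studies they drew the informal conclusion that concentrating on a selected set and conditioning on it work against each other. This leaves open how much of the range between $R$ and $U$ is available. Must we select nearly everything to keep the power of a classical method?

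Earlier work mostly takes the selection rule as given. Benjamini and Bogomolov (2014) showed that conditional control cannot hold for all selection rules at once. Neufeld et al. (2026) illustrated that Bonferroni intervals lack coverage given the winner, and Sood (2024) compared the conditional test of the winner with Šidák's test. Zhao et al. (2019) and Ellis et al. (2020) select the $p$-values below a fixed threshold and adjust the subsequent test. Randomizing the selection is known to leave more information for inference (Tian and Taylor, 2018). Stability conditions from differential privacy have been used to bound the effect of selection (Rogers et al., 2016; Zrnic and Jordan, 2023), and Dwork et al. (2021) gave a private version of the procedure of Benjamini and Hochberg (1995; BH). We are not aware of work that fixes the rejected set and minimizes the selected set.

In this paper we study that minimization. For independent $p$-values and randomized selection, we obtain a converse to Observation 1 of Goeman and Solari. For example, Bonferroni at level $0.05$ is itself a conditional selective procedure at level $0.05$, on a set that contains on average fewer than 40 unrejected hypotheses, for every $n$ and every configuration of signals. We find the optimal selected set for all fixed-threshold methods. For BH we give upper and lower bounds, which have the same order when the conditional level is slightly, but not too slightly, above the nominal one.

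We then show that the informal conclusion of Goeman and Solari becomes a theorem in two situations: when $S$ must respect the ranking of the $p$-values, and when the dependence between them is unknown. In both, Bonferroni and BH can be made conditional only by selecting almost all of $U$ for some distribution in the model.

## 2 Conditioning and the surplus: basics

Let $U=\{1,\ldots,n\}$, and let the data be a vector $\mathbf P=(P_1,\ldots,P_n)$ of $p$-values with distribution $\mathrm P$. Hypothesis $H_i$ states that $P_i$ is standard uniform, and $T$ is the set of true hypotheses. The other $p$-values may have any distribution. Until Section 6, the model $M$ consists of all distributions with independent coordinates.

The false discovery proportion of a rejected set is $f(R)=|R\cap T|/(|R|\vee1)$. The error $e_{\mathrm P}(R)$ is $f(R)$ for the false discovery rate (FDR), and $1\{f(R)>0\}$ for the familywise error rate (FWER).

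A *conditional selective procedure at level* $\beta\in(0,1)$ is a pair $R\subseteq S\subseteq U$, computed from $\mathbf P$ and independent randomization, such that
$$
\mathrm E_{\mathrm P}\big[e_{\mathrm P}(R)\,1\{S=s\}\big]\le\beta\,\mathrm P(S=s)\qquad\text{for all } s\subseteq U,\ \mathrm P\in M. \tag{1}
$$
We call $\sup_{\mathrm P\in M}\mathrm E_{\mathrm P}|S\setminus R|$ its *surplus*. For a given method $R$, let $\kappa(R,\beta)$ be the infimum of the surplus over all $S\supseteq R$ that satisfy (1). If $R$ has unconditional level at most $\beta$, the choice $S=U$ shows that $\kappa(R,\beta)\le n$.

The selected sets that we construct are found by first computing $R$ and then adding decoys. They still fit the scheme $U\to S\to R$, because for Bonferroni, Šidák and BH the set $R$ can be recomputed from the $p$-values in $S$ alone.

As a toy example, take $n=2$ and $R=\{i:P_i\le t\}$, which has FWER $\alpha=2t-t^2$. Put $q=(1-t)/(2-t)$. If one hypothesis is rejected, we also select the other with probability $q$. If neither is rejected, we select $\{1\}$ or $\{2\}$ with probability $q(1-q)$ each, and $U$ otherwise. When both hypotheses are true, the odds of an error given $S=\{1\}$ are
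$$
\frac{t(1-t)(1-q)}{(1-t)^2q(1-q)}=\frac{\alpha}{1-\alpha}.
$$
The outcomes without rejections imitate the outcomes with an error so well that $S$ does not reveal which of the two occurred. The next section shows that this rule is optimal.

## 3 First example: Bonferroni and Šidák

In this section we control FWER. Let $R=\{i:P_i\le t\}$ with $0<t<1$. Its exact level is $\alpha=1-(1-t)^n$, and we take $\beta\ge\alpha$. Write
$$
\omega=\frac t{1-t},\qquad \gamma=\frac{1-\beta}\beta,\qquad q_a=\gamma\{(1-t)^{-(n-a)}-1\}\quad(0\le a\le n).
$$
Then $0=q_n\le q_a\le q_0\le1$.

**Procedure A.** Start with $A=R$. With probability $1-q_{|A|}$, stop and return $S=A$. Otherwise, simulate new uniform $p$-values for $U\setminus A$, conditional on at least one being at most $t$. Add to $A$ the hypotheses whose simulated $p$-value is at most $t$, and repeat.

Define $d_n=0$ and, recursively,
$$
d_a=\gamma\sum_{b=1}^{n-a}\binom{n-a}{b}\omega^b\,(b+d_{a+b}). \tag{2}
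$$

**Proposition 1.** *Procedure A satisfies (1) for FWER, and $\kappa(R,\beta)=d_0$ is its surplus. It also minimizes $\mathrm E_{\mathrm P}|S\setminus R|$ under the global null among all $S\supseteq R$ that satisfy (1).*

*Proof.* Let $K(A,s)$ be the probability that the procedure returns $s$ when started from $A$. Since $\sum_{\emptyset\ne B\subseteq U\setminus A}\omega^{|B|}=q_{|A|}/\gamma$, we have
$$
K(A,s)=(1-q_{|A|})1\{s=A\}+\gamma\sum_{\emptyset\ne B\subseteq U\setminus A}\omega^{|B|}K(A\cup B,s). \tag{3}
$$
Fix $\mathrm P\in M$ and condition on $R\setminus T=A$. For $B\subseteq T$, the event $R\cap T=B$ has probability $(1-t)^{|T|}\omega^{|B|}$. By (3), the probability of selecting $s$ and making an error is
$$
(1-t)^{|T|}\sum_{\emptyset\neq B\subseteq T}\omega^{|B|}K(A\cup B,s)\le\gamma^{-1}(1-t)^{|T|}K(A,s).
$$
The right-hand side is $\beta/(1-\beta)$ times the probability of selecting $s$ and making no error. This is (1).

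By (3), the expected size of $S\setminus R$ given the data is $d_{|R|}$. Comparing (2) for $a$ and $a+1$ term by term shows, by downward induction, that $d_a\ge d_{a+1}$. The surplus is therefore at most $d_0$.

Now let $S\supseteq R$ be any selection that satisfies (1). It may depend on all of $\mathbf P$. Let $\mathrm Q_A$ make the $p$-values independent, uniform on $(0,t)$ for $i\in A$ and uniform on $(t,1)$ otherwise. Put $K'(A,s)=\mathrm Q_A(S=s)$ and $d'(A)=\sum_s|s\setminus A|K'(A,s)$.

The mixture $(1-t)^{n-|A|}\sum_{B\subseteq U\setminus A}\omega^{|B|}\mathrm Q_{A\cup B}$ belongs to $M$ and has $T=U\setminus A$. For this distribution, (1) reads
$$
K'(A,s)\ge\gamma\sum_{\emptyset\ne B\subseteq U\setminus A}\omega^{|B|}K'(A\cup B,s).
$$
Multiplying by $|s\setminus A|$ and summing over $s$ gives
$$
d'(A)\ge\gamma\sum_{\emptyset\ne B\subseteq U\setminus A}\omega^{|B|}\{|B|+d'(A\cup B)\}.
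$$
By downward induction, $d'(A)\ge d_{|A|}$ for every $A$. Since $\mathrm Q_\emptyset\in M$, the surplus is at least $d_0$. The last claim follows because the global null is a mixture of the $\mathrm Q_A$. ∎

The recursion has a simple solution for large $n$.

**Proposition 2.**

*(i) If $\beta>\alpha$, then $\kappa(R,\beta)\le(1-\beta)nt/(\beta-\alpha)$.*

*(ii) If $\beta$ is fixed and $nt\to\ell>0$ with $1-e^{-\ell}<\beta$, then*
$$
\kappa(R,\beta)\to\frac{(1-\beta)\ell}{\beta-1+e^{-\ell}}.
$$

*(iii) For Šidák's method, $t=1-(1-\alpha)^{1/n}$ with $\alpha\in(0,1)$ fixed, we have $\kappa(R,\alpha)\sim\sqrt{\pi n/2}$.*

*Proof.* Using $d_b\le d_0$ in (2) gives $d_0\le\gamma nt/(1-\alpha)+q_0d_0$. Since $1-q_0=(\beta-\alpha)/\{\beta(1-\alpha)\}$, part (i) follows.

For the limits, let $0=a_0,a_1,\ldots$ be the successive sizes of $A$ when Procedure A starts from $\emptyset$ and the stopping step is ignored until $A=U$. The mean increment from a size $a<n$ is
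$$
m_a=\frac{(n-a)t}{1-(1-t)^{n-a}}\le m_0,
$$
and the second moment of the increment is at most $(1+nt)m_a$. With $m_n=0$, we have
$$
d_0=\sum_{j\ge0}\mathrm E\big[q_{a_0}\cdots q_{a_j}\,m_{a_j}\big]. \tag{4}
$$
In both (ii) and (iii), $nt$ has a limit $\ell$. Then $m_a\to\mu=\ell/(1-e^{-\ell})$, uniformly over $a\le n^{2/3}$.

In (ii), each $a_j$ is bounded in probability, so the $j$th term of (4) tends to $\mu q^{j+1}$, where $q=\gamma(e^\ell-1)<1$. By Fatou's lemma, $\liminf d_0\ge\mu q/(1-q)$. This equals the stated limit, which is also the limit of the bound in (i).

In (iii), $\ell=-\log(1-\alpha)$ and
$$
q_a=\frac{e^{\ell(1-a/n)}-1}{e^\ell-1}.
$$
By convexity $q_a\le1-a/n$. For $a\le n^{2/3}$ we have $\log q_a=-\mu a/n+O(a^2/n^2)$.

Fix $x>0$ and put $j=\lfloor x\sqrt n\rfloor$. Since $\mathrm Ea_j\le m_0j$, we have $a_j\le n^{2/3}$ with probability tending to one. The maximal inequality for the martingale $a_i-\sum_{h<i}m_{a_h}$ then gives $\max_{i\le j}|a_i-\mu i|=o_{\mathrm P}(\sqrt n)$. Consequently, the $j$th term of (4) tends to $\mu\exp(-\mu^2x^2/2)$.

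As $a_i\ge i\wedge n$, that term is also at most $m_0\exp\{-j^2/(2n)\}$. By dominated convergence,
$$
\frac{d_0}{\sqrt n}\to\int_0^\infty\mu e^{-\mu^2x^2/2}\,dx=\sqrt{\pi/2}. \qquad ∎
$$

Bonferroni at level $\beta$ has $t=\beta/n$. Its slight conservativeness under independence is enough to pay for conditioning with a bounded surplus. For $\beta=0.05$ the limit in (ii) is $38.6$, and the bound in (i) is below 40 for all $n\ge40$. Šidák's method has nothing to spare under the global null, and its surplus grows with $n$. The constant in (iii) is that of the birthday problem and does not depend on $\alpha$.

Not every classical method can be made conditional so cheaply.

**Observation 1.** *For Holm's step-down method at level $\alpha\le\beta$, with $n\ge2$, we have $\kappa(R,\beta)\ge\gamma(1-e^{-\alpha/2})\lfloor n/2\rfloor$.*

To see this, give a set $B$ of $\lfloor n/2\rfloor$ hypotheses the $p$-value $\alpha/(n-1)$, and let the others be true. With probability at least $1-e^{-\alpha/2}$, some null $p$-value is at most $\alpha/n$. In that case there is an error and $B\subseteq R$. In the opposite case $R=\emptyset$. Summing (1) over $s\supseteq B$ gives $\mathrm P(B\subseteq S,R=\emptyset)\ge\gamma(1-e^{-\alpha/2})$.

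## 4 Second example: the Benjamini–Hochberg procedure

We now control FDR, and $R$ is BH at level $\alpha<\beta$. As with Holm's method, one false rejection may trigger many others. We will see that the surplus nevertheless remains bounded in $n$.

For $p\in[0,1]^n$ and $c\in\{1,2,\ldots,\infty\}$, define
$$
N_p(k)=|\{i:p_i\le k\alpha/n\}|,\qquad k_c(p)=\max\{0\le k\le c:N_p(k)\ge k\},
$$
with $k$ ranging over integers, and let $R_c(p)=\{i:p_i\le k_c(p)\alpha/n\}$. BH is $R(p)=R_\infty(p)$, and $|R(p)|=k_\infty(p)$.

Write $p^D$ for $p$ with the coordinates in $D$ set to zero, and $p^i$ for $p^{\{i\}}$. Setting coordinates to zero can only enlarge $R$. Moreover,
$$
i\in R(p),\ |R(p)|\le c\quad\Longrightarrow\quad R_c(p^{D\cup\{i\}})=R_c(p^D)\ \text{ for every } D. \tag{5}
$$
Indeed, the two vectors have the same counts $N(k)$ for $k\ge|R(p)|$, and $k=|R(p)|$ is feasible for both.

Let $G$ be geometric, with $\mathrm P(G=g)=(1-\rho)\rho^g$ for $g\ge0$. Let $I_1,I_2,\ldots$ be uniform on $U$, and put $D_g=\{I_1,\ldots,I_g\}$. These variables are independent of each other and of the data. Define
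$$
S_c=R_c(\mathbf P^{D_G}).
$$
In words, we pretend that a few random hypotheses have $p$-value zero, and we run BH again, with its threshold capped at $c\alpha/n$. On the event $|R|\le c$ we have $R\subseteq S_c$. On the same event $N_{\mathbf P}(c)\le c$ for finite $c$, so $|S_c|\le c+G$.

The next lemma combines the leave-one-out argument for BH (e.g., Ferreira and Zwinderman, 2006) with the stability of geometric noise under a unit shift, which is familiar from differential privacy (Ghosh et al., 2012).

**Lemma 1.** *For every $\mathrm P\in M$, every $c$ and every $s$,*
$$
\mathrm E_{\mathrm P}\big[f(R)\,1\{|R|\le c,\ S_c=s\}\big]\le\frac\alpha\rho\,\mathrm P(|R|\le c,\ S_c=s).
$$

*Proof.* Let $w(p)=1\{|R(p)|\le c\}\,\mathrm P(R_c(p^{D_G})=s)$. If $i\in R(p)$, then (5) gives $R(p^i)=R(p)$ and $w(p^i)=w(p)$. For $i\in T$, the variable $P_i$ is uniform and independent of $\mathbf P^i$. Hence
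$$
\mathrm E_{\mathrm P}\Big[w(\mathbf P)\frac{1\{i\in R\}}{|R|\vee1}\Big]\le\mathrm E_{\mathrm P}\Big[w(\mathbf P^i)\frac{1\{P_i\le\alpha|R(\mathbf P^i)|/n\}}{|R(\mathbf P^i)|}\Big]=\frac\alpha n\,\mathrm E_{\mathrm P}w(\mathbf P^i).
$$
Setting one more random coordinate to zero amounts to replacing $G$ by $G+1$. Since $|R(p^i)|\ge|R(p)|$ and $\mathrm P(G+1=g)\le\mathrm P(G=g)/\rho$, we get
$$
\frac1n\sum_{i\in U}w(p^i)\le1\{|R(p)|\le c\}\,\mathrm P(R_c(p^{D_{G+1}})=s)\le\frac{w(p)}\rho.
$$
Summing the first display over $i\in T$ proves the lemma. ∎

Without a cap, this already gives a simple procedure.

**Proposition 3.** *Take $\rho=\alpha/\beta$ and $S=S_\infty$. Then (1) holds for FDR. If $R^\beta$ is BH at level $\beta$, then for every $\mathrm P\in M$,*
$$
\mathrm E_{\mathrm P}|S|\le\mathrm E_{\mathrm P}|R^\beta|+\frac{\alpha\beta}{(\beta-\alpha)^2}.
$$

*Proof.* Lemma 1 gives (1). Put $m=|S|$. At least $m-G$ of the original $p$-values are at most $m\alpha/n$. If $m\ge G\beta/(\beta-\alpha)$, then $m\alpha\le(m-G)\beta$, and therefore $|R^\beta|\ge m-G$. In all cases, then, $m\le|R^\beta|+G\beta/(\beta-\alpha)$. Finally, $\mathrm EG=\alpha/(\beta-\alpha)$. ∎

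For example, BH at level $0.04$ has conditional FDR at most $0.05$ given a set that is on average at most 20 hypotheses larger than the rejected set of BH at level $0.05$.

Proposition 3 does not bound the surplus, since $R^\beta$ can be much larger than $R$. To bound it we use a random cap.

**Procedure B.** Let $\beta=(1+\varepsilon)\alpha$ with $0<\varepsilon\le1$, and take $\rho=1/(1+\varepsilon/4)$. Draw an independent standard exponential variable $\xi$, and put
$$
L=\Big\lfloor\frac{12(1+\xi)}{\alpha\varepsilon^2}\Big\rfloor.
$$
Return $S=S_L$ if $|R|\le L$, and $S=R$ otherwise.

**Proposition 4.** *Procedure B satisfies (1) for FDR. Its surplus, and hence $\kappa(R,\beta)$, is at most $28/(\alpha\varepsilon^2)$.*

*Proof.* We have $|S\setminus R|\le L+G$, with $\mathrm EL\le24/(\alpha\varepsilon^2)$ and $\mathrm EG=4/\varepsilon$. This bounds the surplus.

To prove (1), fix $\mathrm P$ and $s$. Write $r=|s|$ and $W=\mathrm P(S=s,|R|\le L)$. We apply Lemma 1 given $L$, and use $\beta-\alpha/\rho=3\alpha\varepsilon/4$, to obtain
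$$
\mathrm E_{\mathrm P}\big[(f(R)-\beta)1\{S=s\}\big]\le-\tfrac34\alpha\varepsilon W+(f(s)-\beta)\,\mathrm P(R=s)\,\mathrm P(L<r). \tag{6}
$$
Put $y=\alpha r$ and $\theta=\varepsilon^2y/12$. If $f(s)\le\beta$ or $\theta\le1$, the last term is not positive and we are done.

Otherwise $\mathrm P(L\ge r)=e^{1-\theta}$, and we can write $f(s)=(1+z\varepsilon)\alpha$ with $z>1$. The number of true hypotheses in $s$ is $v=(1+z\varepsilon)y$. We will show that such a set is selected much more often than it is rejected.

Let $D\subseteq s\cap T$ have $g$ elements. If $R=s$, then $R(\mathbf P^D)=s$ by (5), and $P_i\le y/n$ for all $i\in D$. These two events are independent, so
$$
\mathrm P(R(\mathbf P^D)=s)\ge(n/y)^g\,\mathrm P(R=s).
$$
If $R(\mathbf P^{D_G})=s$ and $L\ge r$, then $|R|\le L$ and $S=s$. Counting only the outcomes in which $I_1,\ldots,I_G$ are distinct elements of $s\cap T$, we find
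$$
W\ge e^{1-\theta}\,\mathrm P(R=s)\sum_{g=0}^{v}(1-\rho)\rho^g\,\frac{v(v-1)\cdots(v-g+1)}{y^g}.
$$
For $g\le z\varepsilon y/2$, each factor in the numerator is at least $(1+\varepsilon/2)y$. Put $u=\rho(1+\varepsilon/2)$. Then $u-1=1-\rho=\varepsilon/(4+\varepsilon)$ and $\log u\ge\varepsilon/6$. The sum is therefore at least
$$
u^{z\varepsilon y/2}-1\ge e^{z\theta}-1\ge e^\theta\{e^{(z-1)\theta}-1\}\ge e^\theta(z-1).
$$
It follows that $W\ge e\,(z-1)\mathrm P(R=s)$. Since $f(s)-\beta=\alpha\varepsilon(z-1)$ and $3e/4>1$, the right-hand side of (6) is not positive. ∎

Procedure B returns $S\neq R$ with probability at most $\exp(1-\alpha\varepsilon^2|R|/12)$, given the data. Although $S=R$ cannot hold surely, it can thus hold with overwhelming probability whenever there are many rejections.

The order in Proposition 4 cannot be improved unless $\varepsilon$ is very small. The proof uses the martingale of Storey et al. (2004), and the following identity of Simes (1986). For $N$ independent standard uniform variables and $a\in[0,1]$, the probability that, for some $j\ge1$, at least $j$ of them are at most $ja/N$ equals $a$.

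**Proposition 5.** *Let $\alpha\le1/2$ and $\beta=(1+\varepsilon)\alpha<1$, where $\varepsilon\ge0$. Put $m=\min\{\varepsilon^{-2},(\alpha n)^{2/3}\}$. If $m\ge2^{13}$, then BH satisfies*
$$
\kappa(R,\beta)\ge2^{-25}\,m/\alpha.
$$

*Proof.* Put $k=\lfloor2^{-12}m/\alpha\rfloor$. Then $1\le2^{-13}m\le\alpha k\le2^{-12}m$, and $2k/n\le m^{-1/2}\le1/4$. Define
$$
n_0=n-2k,\qquad \bar f=\frac{\alpha n_0}n,\qquad r=\Big\lceil\frac{2k}{1-\bar f}\Big\rceil,\qquad \tau=\frac{\alpha r}n.
$$
We have $2k\le r\le4k$ and $\tau\le2k/n\le1/4$. Also
$$
\beta-\bar f=\alpha(\varepsilon+2k/n)\le2\alpha m^{-1/2}\le\tfrac1{32}\sqrt{\alpha/k}. \tag{7}
$$
Give $k$ hypotheses the $p$-value $0$, give a set $B$ of $k$ others the $p$-value $\tau$, and let the remaining $n_0$ be true. The BH threshold $\hat t=\alpha|R|/n$ is at least $\alpha k/n$. All of $B$ is rejected on the event $F=\{\hat t\ge\tau\}$, and none of $B$ otherwise. We will show that the false discovery proportion is too large on $F$, so that $B$ must often be selected outside $F$.

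Let $V(u)$ be the number of null $p$-values that are at most $u$, and put $Y(u)=\alpha V(u)/(nu)$. As $u$ decreases along the grid $j\alpha/n$, $j=n,\ldots,k$, the process $Y$ is a martingale with mean $\bar f$. The threshold $\hat t$ is a stopping time, and $f(R)=Y(\hat t)$. With $V=V(\tau)$, optional stopping gives
$$
\mathrm E(f(R)-\bar f)^2\le\operatorname{Var}Y(\alpha k/n)\le\frac\alpha k,\qquad
\mathrm E[(f(R)-\bar f)1_F]=\frac{\mathrm E[(V-\mathrm EV)1_F]}r. \tag{8}
$$

By the choice of $r$, the mean $\mathrm EV=\bar fr$ lies in $(r-2k-1,\,r-2k]$. If $V\ge\mathrm EV$, then $2k+V\ge r$ and $F$ occurs.

If $V<\mathrm EV$, then $F$ requires that, for some $j\ge1$, at least $j$ null $p$-values lie in $(\tau,\tau+j\alpha/n]$. Given $V$, the $n_0-V$ null $p$-values above $\tau$ are independent and uniform on $(\tau,1)$. Since $n(1-\tau)\ge n_0$, Simes' identity bounds the conditional probability of $F$ by $\alpha$. Hence
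$$
\mathrm E[(V-\mathrm EV)1_F]\ge\frac{1-\alpha}2\,\mathrm E|V-\mathrm EV|\ge\frac14\,\mathrm E|V-\mathrm EV|.
$$
The binomial variable $V$ has variance $\sigma^2=n_0\tau(1-\tau)\ge9\alpha r/16\ge1$. Its fourth central moment is at most $3\sigma^4+\sigma^2\le4\sigma^4$, so Hölder's inequality gives $\mathrm E|V-\mathrm EV|\ge\sigma/2$. Therefore
$$
\mathrm E[(f(R)-\bar f)1_F]\ge\frac\sigma{8r}\ge\tfrac3{64}\sqrt{\alpha/k}. \tag{9}
$$

Let $S\supseteq R$ satisfy (1), and put $C=\{B\subseteq S\}$, so that $F\subseteq C$. Summing (1) over $s\supseteq B$ gives $\mathrm E[(f(R)-\bar f)1_C]\le\beta-\bar f$. By (7) and (9), and then by the Cauchy–Schwarz inequality and (8),
$$
\tfrac1{64}\sqrt{\alpha/k}\le\mathrm E[(\bar f-f(R))1_{C\setminus F}]\le\sqrt{\alpha/k}\,\sqrt{\mathrm P(C\setminus F)}.
$$
Thus $\mathrm P(C\setminus F)\ge2^{-12}$. On $C\setminus F$ we have $|S\setminus R|\ge k$, so the surplus is at least $2^{-12}k\ge2^{-25}m/\alpha$. ∎

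Together, Propositions 4 and 5 show that $\kappa(R,(1+\varepsilon)\alpha)$ has order $1/(\alpha\varepsilon^2)$, with absolute constants, whenever $\alpha\le1/2$ and $(\alpha n)^{-1/3}\le\varepsilon\le2^{-7}$. At its own nominal level, BH needs a surplus of order at least $n^{2/3}$, compared with $n^{1/2}$ for Šidák's method.

## 5 Selecting the smallest $p$-values

The selected sets above may contain a hypothesis with a large $p$-value while leaving out one with a smaller $p$-value. This is unavoidable. We call $S$ *ranked* if $P_i\le P_j$ whenever $i\in S$ and $j\notin S$. Selecting the winner, the $k$ smallest $p$-values, or all $p$-values below a data-driven or randomized threshold gives a ranked set.

For $B\subseteq U$ and $0<\delta<1$, let $\mathrm Q_{B,\delta}$ make the $p$-values independent, uniform on $(0,\delta)$ for $i\in B$ and standard uniform otherwise.

**Proposition 6.** *Suppose that $(S,R)$ satisfies (1) for FDR or FWER, and that $S$ is ranked. Then, for all $B$ and $\delta$,*
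$$
\mathrm Q_{B,\delta}(R\ne\emptyset,\ B\not\subseteq S)\le\beta\,\mathrm Q_{B,\delta}(B\not\subseteq S). \tag{10}
$$
*In particular, if $R$ is Bonferroni, Šidák or BH at a fixed level $\alpha$, and $\beta<1$ is fixed, then every such $S$ has surplus $(1-o(1))n$.*

*Proof.* Fix $s$ with $B\not\subseteq s$, and let $\mathrm P=\mathrm Q_{B\setminus s,\delta}$. Conditioning $\mathrm P$ on the event that $P_i\le\delta$ for all $i\in B\cap s$ gives $\mathrm Q_{B,\delta}$. Under $\mathrm P$, the event $S=s$ implies this conditioning event, because $S$ is ranked and leaves out a $p$-value below $\delta$. The two distributions therefore agree given $S=s$.

Under $\mathrm P$ all hypotheses in $s$ are true, so (1) bounds the conditional probability of $R\ne\emptyset$ by $\beta$. Summing over $s$ gives (10).

Now take $\mathrm Q=\mathrm Q_{U,\delta}$. By (10), $(1-\beta)\mathrm Q(S\neq U)\le\mathrm Q(R=\emptyset)$. Hence
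$$
\mathrm E_{\mathrm Q}|S\setminus R|\ge n-\frac{n\,\mathrm Q(R=\emptyset)}{1-\beta}-\mathrm E_{\mathrm Q}|R|.
$$
For Bonferroni or Šidák with threshold $t$, choose $\delta=nt/\log n$, which is below 1 for large $n$. Then $\mathrm Q(R=\emptyset)\le1/n$ and $\mathrm E_{\mathrm Q}|R|=\log n$.

For BH, choose $\delta=(1+\eta)\alpha$ with $\eta>0$ small. Then $\mathrm Q(R=\emptyset)\le\eta$ by Simes' identity, and $\mathrm E_{\mathrm Q}|R|=o(n)$ by the Glivenko–Cantelli theorem. Let $n\to\infty$ and then $\eta\to0$. ∎

In words, a ranked procedure that leaves out even one of these signals has no more than trivial power, however small $\delta$ is. Goeman and Solari saw in a simulation that their conditional test of the winner loses power as signals are added. For uniform alternatives, Proposition 6 shows that this happens for every ranked selection and every conditional test.

## 6 Selecting under unknown dependence

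Bonferroni and BH remain valid when the $p$-values are positively regression dependent on the true hypotheses (PRDS; Benjamini and Yekutieli, 2001). This means that $\mathrm P(\mathbf P\in A\mid P_i=u)$ is nondecreasing in $u$, for every increasing set $A$ and every $i\in T$.

In this section $M$ is the class of all PRDS distributions, and $S$ need not be ranked. We evaluate power under the distribution $\mathrm Q$ that first draws $B$ uniformly from the subsets of size $k\ge1$, and then draws the data from $\mathrm Q_{B,\delta}$. For $k\le m\le n$, put
$$
\pi_m=\binom mk\Big/\binom nk\le(m/n)^k.
$$

**Proposition 7.** *Suppose that $(S,R)$ satisfies (1), for FDR or FWER, under every PRDS distribution. Let $0<\delta<1$ and $\delta\le1/k$. For $k\le m\le n$ and $x>0$, define the events*
$$
E_1=\{B\subseteq S,\ |S|\le m\},\qquad E_2=\Big\{\frac{|S\cap B|}k\ge\frac{|S|}n+x\Big\}.
$$
*Then*
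$$
\mathrm Q(R\ne\emptyset,E_1)\le\beta\,\mathrm Q(E_1)+\frac{3\beta}\delta\,\pi_m,\qquad
\mathrm Q(R\ne\emptyset,E_2)\le\beta\,\mathrm Q(E_2)+\frac{3\beta}\delta\,e^{-2kx^2}.
$$
*In particular, for fixed $\alpha\le\beta<1$, Bonferroni and BH at level $\alpha$ have $\kappa(R,\beta)=n-O(\sqrt{n\log n})$ in this model.*

*Proof.* For a fixed set $B$, define $\mathrm P_B$ as follows. With probability $\delta$, the $p$-values in $B$ are independent and uniform on $(0,\delta)$. Otherwise they are independent and uniform on $(\delta,1)$. The $p$-values outside $B$ are independent and standard uniform.

Every margin of $\mathrm P_B$ is standard uniform, so all hypotheses are true. The conditional law of $\mathbf P$ given $P_i=u$ is stochastically increasing in $u$, so $\mathrm P_B\in M$.

Let $\mathrm P_0$ be the independent global null. Since $(1-\delta)^{1-k}\le3$, comparing densities gives
$$
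\delta\,\mathrm Q_{B,\delta}\le\mathrm P_B\le\delta\,\mathrm Q_{B,\delta}+3\,\mathrm P_0.
$$
For fixed $B$, each event $E\in\{E_1,E_2\}$ is determined by $S$. Applying (1) under $\mathrm P_B$, we get
$$
\delta\,\mathrm Q_{B,\delta}(R\ne\emptyset,E)\le\beta\,\mathrm P_B(E)\le\beta\delta\,\mathrm Q_{B,\delta}(E)+3\beta\,\mathrm P_0(E).
$$
Now average over $B$. Under $\mathrm P_0$ the law of $S$ does not depend on $B$, so $|S\cap B|$ is hypergeometric given $S$. The average of $\mathrm P_0(E_1)$ is therefore at most $\pi_m$. The average of $\mathrm P_0(E_2)$ is at most $e^{-2kx^2}$, by the inequality of Hoeffding (1963) for sampling without replacement. This proves both bounds.

For the last claim, take $\delta=\alpha/n$, $k=\lceil\sqrt{n\log n}\rceil$ and $m=n-2k$, with $n$ large. Both methods then reject all of $B$, and $\pi_m\le e^{-2k^2/n}\le n^{-2}$. The first bound gives
$$
(1-\beta)\,\mathrm Q(|S|\le n-2k)\le\frac{3\beta}{\alpha n},
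$$
so $\mathrm E_{\mathrm Q}|S|\ge n-O(k)$.

It remains to show that $\mathrm E_{\mathrm Q}|R|=O(k)$. It suffices to treat BH, which contains Bonferroni. For $j\ge2k/(1-\alpha)$, the event $|R|=j$ requires a binomial variable with mean at most $\alpha j$ to reach $j-k\ge(1+\alpha)j/2$. By Chernoff's bound this has probability exponentially small in $j$. ∎

The second bound says that, once $k$ is much larger than $\log(1/\delta)$, selection is no better than guessing. Apart from an event of probability about $\beta$, a procedure that rejects anything selects no appreciably larger fraction of the signals than of the universe. The loss is incurred under $\mathrm Q_{B,\delta}$, where the $p$-values are in fact independent.

For a numerical example of the first bound, take $n=10^4$, $k=100$ and $\delta=10^{-90}$. Bonferroni at level $0.05$ rejects all 100 signals. A conditional procedure at level $0.05$ that selects at most 1000 hypotheses rejects all of them with probability less than $0.05+10^{-10}$.

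The first bound is sharp up to a factor of order $m$ in $\delta$, as a standard random covering argument shows.

**Proposition 8.** *Let $1\le k\le m\le n$ and $0<\eta<1$. There is a procedure with $|S|=m$ that satisfies (1) for FWER under arbitrary dependence, and has $\mathrm Q(R=B)\ge1-3\eta$ whenever $\delta\le\beta\eta^2\pi_m/(2m)$.*

*Proof.* Put $N=\lceil1/(\eta\pi_m)\rceil$ and $t=\beta\eta/(mN)$. Draw independent uniformly random sets $F_1,\ldots,F_N$ of size $m$. With probability $\eta$, choose $J$ uniformly from $\{1,\ldots,N\}$. Otherwise let $J$ be the first $j$ with $F_j\supseteq\{i:P_i\le t\}$, or $J=1$ if there is none. Take $S=F_J$ and $R=\{i\in S:P_i\le t\}$.

Condition on $F_1,\ldots,F_N$. The probability that $J=j$ and an error occurs is at most $mt=\beta\eta/N$, while the probability that $J=j$ is at least $\eta/N$. This implies (1).

Under $\mathrm Q$ we have $\delta\le t$, so $\{i:P_i\le t\}=B$ except with probability at most $nt$. Since $\pi_m\le m/n$, we have $nt\le\eta$. Some $F_j$ contains $B$, except with probability at most $e^{-N\pi_m}\le e^{-1/\eta}\le\eta$. Finally, $J$ is chosen uniformly only with probability $\eta$. ∎

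## 7 Discussion

Goeman and Solari showed that the selected set can always be enlarged to the universe. We have studied how far it can be reduced. Under independence, and with randomization, a bounded number of extra hypotheses suffices for Bonferroni at its own level and for BH at a slightly higher level. For these methods, the requirement of conditional control on a small selected set need not change a single rejection.

We do not suggest that analysts should report decoys. Rather, the results show that a conditional guarantee is only as informative as the selection rule behind it. The requirement becomes a real restriction when the selected hypotheses must be the most promising ones, or when the dependence is unknown. In those cases, keeping the rejections of Bonferroni or BH forces $S$ to be almost all of $U$ in the worst case.

Our results concern procedures that see one $p$-value per hypothesis, in models that leave the alternatives unrestricted. The bounds of Sections 5 and 6 do not cover parametric methods that use a known covariance, or data splitting with a second independent vector of $p$-values.

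One case remains unresolved. For BH with $\varepsilon$ of smaller order than $(\alpha n)^{-1/3}$, our bounds do not match. At $\varepsilon=0$, for fixed $\alpha\le1/2$, we have proved only that the minimal surplus lies between a multiple of $n^{2/3}$ and $n$. We have also made no attempt to optimize the constants in Propositions 4 and 5.

## References

Benjamini, Y. and M. Bogomolov (2014). Selective inference on multiple families of hypotheses. *J. R. Stat. Soc. B* 76, 297–318.

Benjamini, Y. and Y. Hochberg (1995). Controlling the false discovery rate: a practical and powerful approach to multiple testing. *J. R. Stat. Soc. B* 57, 289–300.

Benjamini, Y. and D. Yekutieli (2001). The control of the false discovery rate in multiple testing under dependency. *Ann. Statist.* 29, 1165–1188.

Dwork, C., W. J. Su, and L. Zhang (2021). Differentially private false discovery rate control. *J. Privacy and Confidentiality* 11(2).

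Ellis, J. L., J. Pecanka, and J. J. Goeman (2020). Gaining power in multiple testing of interval hypotheses via conditionalization. *Biostatistics* 21, e65–e79.

Ferreira, J. A. and A. H. Zwinderman (2006). On the Benjamini–Hochberg method. *Ann. Statist.* 34, 1827–1849.

Fithian, W., D. Sun, and J. Taylor (2014). Optimal inference after model selection. arXiv:1410.2597.

Ghosh, A., T. Roughgarden, and M. Sundararajan (2012). Universally utility-maximizing privacy mechanisms. *SIAM J. Comput.* 41, 1673–1693.

Goeman, J. J. and A. Solari (2024). On selection and conditioning in multiple testing and selective inference. *Biometrika* 111, 393–416. arXiv:2207.13480.

Hoeffding, W. (1963). Probability inequalities for sums of bounded random variables. *J. Amer. Statist. Assoc.* 58, 13–30.

Lee, J. D., D. L. Sun, Y. Sun, and J. E. Taylor (2016). Exact post-selection inference, with application to the lasso. *Ann. Statist.* 44, 907–927.

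Neufeld, A., R. Perry, and D. Witten (2026). Inference conditional on selection: a review. arXiv:2604.09779.

Rogers, R., A. Roth, A. Smith, and O. Thakkar (2016). Max-information, differential privacy, and post-selection hypothesis testing. *Proc. 57th IEEE FOCS*, 487–494.

Simes, R. J. (1986). An improved Bonferroni procedure for multiple tests of significance. *Biometrika* 73, 751–754.

Sood, A. (2024). Selective inference is easier with p-values. arXiv:2411.13764.

Storey, J. D., J. E. Taylor, and D. Siegmund (2004). Strong control, conservative point estimation and simultaneous conservative consistency of false discovery rates: a unified approach. *J. R. Stat. Soc. B* 66, 187–205.

Tian, X. and J. Taylor (2018). Selective inference with a randomized response. *Ann. Statist.* 46, 679–710.

Zhao, Q., D. S. Small, and W. Su (2019). Multiple testing when many p-values are uniformly conservative, with application to testing qualitative interaction in educational interventions. *J. Amer. Statist. Assoc.* 114, 1291–1304.

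Zrnic, T. and M. I. Jordan (2023). Post-selection inference via algorithmic stability. *Ann. Statist.* 51, 1666–1691.
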